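\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ini}{in}

\begin{document}

\title{Limits of Larger Dictionaries: Degree Bounds for Global Stabilizers of Single-Input Discrete-Time Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven nonlinearity cancellation selects a controller from the span of a dictionary, and a larger dictionary may contain a global stabilizer that a smaller one misses. We study where this improvement ends for single-input discrete-time polynomial systems of dimension $n$ and degree $d$ with controllable linearization. Every globally stabilizing polynomial state feedback has degree below $(4n)^nd^{2n^2}$, whatever the coefficients of the system. An example shows that the order $n^2$ of the exponent is sharp. In a second example all such feedbacks have degree $d^n$, and the cancellation design with a monomial dictionary needs at least $d^{n(n-1)/2}/(n-1)^{n-1}$ samples to return one. With two inputs, no degree bound in terms of $n$ and $d$ exists in general.
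\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{hoosing} a dictionary is the first step in many data-driven designs for nonlinear systems. In the method of De Persis, Rotulo and Tesi \cite{DRT}, the dictionary describes both the plant and the controller, and a semi-definite program (SDP) makes the closed-loop nonlinearity as small as possible. Stability is global when the cancellation is exact, while otherwise the guarantee is local. In \cite[Section VII-A]{DRT} the authors observe that one of their cubic examples has a quartic global stabilizer, which a larger dictionary would contain. In this paper we ask how far one can get by enlarging a polynomial dictionary.

{\it Related literature.} The design in \cite{DRT} extends the linear formulas of \cite{DT}. Sum-of-squares designs for continuous-time polynomial systems are given in \cite{Guo,Huang}. These methods fix a degree in advance, so their failure leaves open what a higher degree could achieve. The algebraic study of discrete-time polynomial systems goes back to \cite{Sontag}, and dead-beat controllability and stabilizability tests based on quantifier elimination appear in \cite{NM1,NM2}.

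More is known about the degree of stability \emph{certificates}. The degree of a polynomial Lyapunov function cannot be bounded in terms of the dimension and degree of the vector field \cite{AP}. For exponentially stable fields on a ball, it can be exponential in the Lipschitz-to-decay ratio \cite{ZZG}. Limits that stem from uncertainty about a linear plant are proved in \cite{Tsiamis,SHW}. We are not aware of an earlier bound on the degree of all globally stabilizing polynomial \emph{controllers}.

Our tools have precedents in algebraic dynamics. Degree functions that a polynomial map multiplies by a constant are the eigenvaluations of \cite{FJ}, and weighted leading forms are used to compute degree growth in \cite{BvS}. Lemma \ref{lem:escape} is an elementary relative of the nontriviality of Green functions \cite{Sibony}. The rank bound in Lemma \ref{lem:rec} is Abhyankar's inequality \cite{Abh}, and leading parts of differential forms are used in \cite{Kuroda} to control cancellations. What is specific to the control problem is the construction, from the \emph{open-loop} system, of one family of degree functions that works for every feedback of high degree.

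{\it Contribution.} We consider single-input discrete-time polynomial systems of dimension $n$ and degree at most $d$ whose linearization is controllable.

We first show that no polynomial feedback of degree $(4n)^nd^{2n^2}$ or more is globally stabilizing. The plant need not be feedback linearizable, the nonlinearities need not be matched, the coefficients are arbitrary real numbers, and no class of Lyapunov functions is prescribed. Hence, if the monomials below this degree do not suffice for global stabilization, no polynomial dictionary does.

We then construct, for $n\ge4$, a plant with a global stabilizer of degree at least $d^{\lfloor(n-2)^2/4\rfloor}$. The largest possible degree is therefore $d^{\Theta(n^2)}$. A second plant shows that the \emph{smallest} degree can be $d^n$, and yields a superexponential lower bound on the data that the design of \cite{DRT} needs with a monomial dictionary. For the smallest degree, a gap between $d^n$ and $d^{O(n^2)}$ remains.

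{\it Outline.} Section \ref{sec:frame} states the problem. Section \ref{sec:open} constructs the degree functions, and Section \ref{sec:main} proves the upper bound. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:disc} examines the assumptions. Two technical proofs are deferred to the Appendix.

{\it Notation.} We write $\deg$ for the total degree and $F^j$ for the $j$-th iterate of a map. For a polynomial $G(z,u)=\sum_\alpha c_\alpha(z)u^\alpha$ with $u=(u_1,\dots,u_N)$, the nonzero summands $c_\alpha(z)u^\alpha$ are its \emph{terms} and the $\alpha$ are their \emph{exponents}. The \emph{lex-leading term} has the lexicographically largest exponent. Given $w\in\R^N$, a term has \emph{weight} $w\cdot\alpha$, so $z$ carries no weight. The largest weight is $\deg_wG$, with $\deg_w0=-\infty$. The \emph{leading form} $\ini_wG$ is the sum of the terms of that weight. A polynomial in one variable is \emph{Schur} if its roots lie in the open unit disc.

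\section{Framework}\label{sec:frame}

The plant is
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad x\in\R^n,\quad u\in\R .
\end{equation}

\begin{assumption}\label{ass}
The map $f$ is polynomial of degree at most $d$, where $d\ge2$, and $f(0,0)=0$. The pair $\big(\frac{\partial f}{\partial x}(0,0),\frac{\partial f}{\partial u}(0,0)\big)$ is controllable. \quad $\Box$
\end{assumption}

This assumption is in force throughout Sections \ref{sec:open} and \ref{sec:main}. It allows plants $x^+=AZ(x)+Bu$ with a polynomial dictionary $Z:\R^n\to\R^S$, as well as plants in which the input enters nonlinearly.

\begin{definition}
A \emph{global stabilizer} is a polynomial $k$ with $k(0)=0$ such that the origin is globally asymptotically stable for $x^+=F(x):=f(x,k(x))$. \quad $\Box$
\end{definition}

Under a global stabilizer, the trajectories that start in a compact set are uniformly bounded. Indeed, stability gives an open neighborhood of the origin whose trajectories stay in the unit ball. By continuity and compactness, all trajectories from the compact set visit it within a common finite time.

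We need two facts about the SDPs of \cite[Theorems 1, 3 and 4]{DRT}. They return a feedback $k=KZ$. They are also feasible only if the $S\times T$ matrix $[Z(x(0))\ \cdots\ Z(x(T-1))]$ has full row rank, so the number of samples satisfies
\begin{equation}\label{eq:TS}
T\ge S .
\end{equation}

Let $D(n,d)$ be the supremum of $\deg k$ over all global stabilizers of all plants that satisfy Assumption \ref{ass}. Beyond this degree, adding monomials to the dictionary produces no new global stabilizer for any plant. The problem is to decide whether $D(n,d)$ is finite and to find its size.

\section{Degree growth in open loop}\label{sec:open}

We will measure a polynomial of the state by how fast it grows with the past inputs. Define $\Phi_0(z)=z$ and
\[
\Phi_N(z,u_1,\dots,u_N)=f\big(\Phi_{N-1}(z,u_2,\dots,u_N),u_1\big).
\]
This is the state reached from $z$ in $N$ steps, with $u_1$ the \emph{most recent} input. It has degree at most $d^N$. The Jacobian of $\Phi_n(0,\cdot)$ at the origin is the controllability matrix, hence invertible. Moreover $f$, and so every $\Phi_N$, has rank $n$ at the origin. Composition with these maps therefore sends nonzero polynomials to nonzero polynomials.

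\subsection{A recurrence for the exponents}

For a nonzero $P\in\R[x]$, let $\delta(P)$ be the degree in $u$ of $P(f(x,u))$, and let $LP\in\R[x]$ be the coefficient of $u^{\delta(P)}$. Define the infinite sequence
\[
v(P):=\big(\delta(P),\,\delta(LP),\,\delta(L^2P),\dots\big).
\]
By induction on $N$, the lex-leading term of $P\circ\Phi_N$ is
\[
(L^NP)(z)\,u_1^{v_1(P)}\cdots u_N^{v_N(P)} .
\]
In particular $v_i(P)\le d^i\deg P$.

For a nonzero $G(z,u_1,\dots,u_N)$ with lex-leading term $c(z)u^\alpha$, set $v(G):=(\alpha,v(c))$. Thus $v(P\circ\Phi_N)=v(P)$. The first $N+N'$ entries of $v(G)$ form the lex-leading exponent of the polynomial obtained by substituting $\Phi_{N'}(z,u_{N+1},\dots,u_{N+N'})$ for $z$. This gives two properties:
\begin{itemize}
\item[(V1)] $v(GG')=v(G)+v(G')$;
\item[(V2)] if a sum of nonzero polynomials vanishes, then two of them have the same value of $v$.
\end{itemize}
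Let $\Gamma$ be the additive group generated by the $v(P)$, $0\ne P\in\R[x]$, and let $\Gamma_{\mathbb Q}$ be its rational span.

\begin{lem}\label{lem:rec}
There is a polynomial $\chi(s)=a_0+a_1s+\dots+a_ns^n$ with integer coefficients, $a_n=1$, and all roots of modulus at most $d$, such that
\begin{equation}\label{eq:rec}
a_0\gamma_1+a_1\gamma_2+\dots+a_n\gamma_{n+1}=0
\end{equation}
for all $\gamma\in\Gamma_{\mathbb Q}$. \quad $\Box$
\end{lem}

\emph{Proof.} Any $n+1$ nonzero elements of $\R[x]$ satisfy a nontrivial polynomial relation. By (V1) and (V2), their values are linearly dependent over $\mathbb Q$. Hence $r:=\dim\Gamma_{\mathbb Q}\le n$. Truncation to sufficiently many entries is injective on $\Gamma_{\mathbb Q}$, so $\Gamma\cong\mathbb Z^r$.

The left shift sends $v(P)$ to $v(LP)$, and is thus an endomorphism of $\Gamma$. Its complex eigenvectors are nonzero geometric sequences of growth $O(d^i)$, so its eigenvalues have modulus at most $d$. Take for $\chi$ its characteristic polynomial times $s^{n-r}$. The Cayley--Hamilton theorem gives \eqref{eq:rec}. \quad $\blacksquare$

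Set $\Delta:=nd^{n+1}$. Call $w\in\R^N$ \emph{steep} if $w_N>0$ and $w_i>\Delta w_{i+1}$ for all $i<N$. When $P$ has high degree, the leading form of $P\circ\Phi_N$ for a steep weight need not be its lex-leading term. The next lemma shows that its terms obey the recurrence \eqref{eq:rec} all the same. It is essential that $\Delta$ does not depend on $P$.

\begin{lem}\label{lem:steep}
Let $N\in\{n,n+1\}$, let $w\in\R^N$ be steep, and let $0\ne P\in\R[x]$. Every term $c(z)u^\alpha$ of $\ini_w(P\circ\Phi_N)$ satisfies $(\alpha,v(c))\in\Gamma_{\mathbb Q}$. \quad $\Box$
\end{lem}

\emph{Proof.} See Appendix \ref{app:steep}. \quad $\blacksquare$

\subsection{Weights compatible with the dynamics}

For $0\le i\le n$, let $h_i(s):=\sum_{l=i}^na_ls^{l-i}$. Then
\begin{equation}\label{eq:horner}
h_0=\chi,\qquad h_n=1,\qquad h_{i-1}=sh_i+a_{i-1}.
\end{equation}
For $\lambda\ge\lambda_0:=3\Delta$, define the weights
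\[
w_i:=h_i(\lambda)/\chi(\lambda),\qquad 0\le i\le n .
\]
We have $|a_{n-j}|\le(nd)^j$ and $nd/\lambda\le1/6$, so $h_i(\lambda)/\lambda^{n-i}\in[\frac45,\frac65]$. Hence the $w_i$ are positive and $w_i/w_{i+1}\ge2\lambda/3>\Delta$. Both $(w_0,\dots,w_n)$ and $(w_1,\dots,w_n)$ are therefore steep. Note that $w_0=1$, $w_n=1/\chi(\lambda)$, and $w_1,\dots,w_n\to0$ as $\lambda\to\infty$. With $a:=(a_0,\dots,a_n)$, \eqref{eq:horner} gives
\begin{equation}\label{eq:eig}
(w_0,\dots,w_n)=\lambda\,(w_1,\dots,w_n,0)+w_na .
\end{equation}

With $w=(w_1,\dots,w_n)$, define
\[
\nu_\lambda(P):=\deg_w(P\circ\Phi_n),\qquad [P]:=\ini_w(P\circ\Phi_n).
\]
We write $\nu$ when $\lambda$ is fixed. If the new input has weight one, a step of the plant multiplies $\nu$ by exactly $\lambda$.

\begin{lem}\label{lem:step}
Let $\lambda\ge\lambda_0$ and $0\neq P\in\R[x]$. Write $P(f(x,u))=\sum_lP_l(x)u^l$ and $[P]=\sum_\alpha c_\alpha(z)u^\alpha$, keeping only nonzero summands. Then
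\begin{equation}\label{eq:scale}
\max_l\big(\nu(P_l)+l\big)=\lambda\,\nu(P).
\end{equation}
If $I(P)$ is the set of maximizing indices $l$, then
\begin{equation}\label{eq:lead}
\sum_{l\in I(P)}[P_l]\,u_0^l=\sum_\alpha(Lc_\alpha)\,u_0^{\alpha_1}\cdots u_{n-1}^{\alpha_n}u_n^{\delta(c_\alpha)} ,
\end{equation}
where $u_0$ is an additional variable. \quad $\Box$
\end{lem}

\emph{Proof.} The polynomial $G:=P\circ\Phi_{n+1}(z,u_0,\dots,u_n)$ has the two expressions
\begin{subequations}
\begin{align}
G&=\textstyle\sum_l(P_l\circ\Phi_n)(z,u_1,\dots,u_n)\,u_0^l \label{eq:Ga}\\
&=(P\circ\Phi_n)\big(f(z,u_n),u_0,\dots,u_{n-1}\big). \label{eq:Gb}
\end{align}
\end{subequations}
Give $(u_0,\dots,u_n)$ the weights
\[
W(\theta):=\lambda(w_1,\dots,w_n,0)+\theta w_na,\qquad\theta\in[0,1].
\]
By \eqref{eq:eig} and \eqref{eq:Ga}, the weighted degree and leading form of $G$ at $\theta=1$ are the left sides of \eqref{eq:scale} and \eqref{eq:lead}. By \eqref{eq:Gb}, at $\theta=0$ they are $\lambda\nu(P)$ and
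\begin{equation}\label{eq:zero}
\textstyle\sum_\alpha c_\alpha(f(z,u_n))\,u_0^{\alpha_1}\cdots u_{n-1}^{\alpha_n}.
\end{equation}

The vector $W(1)$ is steep and $W(0)$ satisfies the non-strict steepness inequalities, so $W(\theta)$ is steep for $\theta\in(0,1]$. For these $\theta$, Lemmas \ref{lem:rec} and \ref{lem:steep} show that each exponent $\beta$ of $\ini_{W(\theta)}G$ satisfies $a\cdot\beta=0$. The continuous piecewise affine function $\theta\mapsto\deg_{W(\theta)}G$ thus has slope zero on every piece. This proves \eqref{eq:scale}.

It also follows that an exponent $\beta$ of $G$ is maximal for $W(1)$ if and only if it is maximal for $W(0)$ and $a\cdot\beta=0$. The exponents in \eqref{eq:zero} have the form $(\alpha,e)$. As $a_n=1$, the equation $a\cdot(\alpha,e)=0$ has one solution $e$ for each $\alpha$. By Lemmas \ref{lem:rec} and \ref{lem:steep} with $N=n$, that solution is $e=\delta(c_\alpha)$. The corresponding coefficient is $Lc_\alpha$, which proves \eqref{eq:lead}. \quad $\blacksquare$

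\section{An upper bound on the degree}\label{sec:main}

A feedback of high degree has $\nu_\lambda(k)=1$ for some $\lambda\ge\lambda_0$. It then supplies an input of just the weight needed to sustain growth at rate $\lambda$. Two things could still prevent divergence: the leading coefficients might decay very fast, or the leading forms might cancel at a later step. The next two lemmas address these possibilities.

\begin{lem}\label{lem:escape}
Let $\lambda>1$ and let $w$ have positive entries. Let $G_0,G_1,\dots$ be real polynomials in the same variables $(z,u)$, where $z$ may be absent, with $\deg_wG_j=\lambda^j$. Suppose that the leading forms $\varphi_j:=\ini_wG_j$ satisfy:
\begin{itemize}
\item[(i)] $\deg\varphi_j=O(\lambda^j)$;
\item[(ii)] for every $l$ and every real polynomial $E$, the identity $E(\varphi_0,\dots,\varphi_l)=0$ implies $E(\varphi_1,\dots,\varphi_{l+1})=0$.
\end{itemize}
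Then there is a compact set $\mathcal B$ of real points such that $\max_{\mathcal B}|G_j|\ge2^{\lambda^j}$ for all $j$. \quad $\Box$
\end{lem}

\emph{Proof.} See Appendix \ref{app:escape}. \quad $\blacksquare$

\begin{lem}\label{lem:oldest}
Let $\kappa_0,\kappa_1,\dots$ be nonconstant Laurent polynomials in $n$ variables over a field $\mathbb K$, all with the same set of monomials. Starting from indeterminates $Y_0,\dots,Y_{n-1}$, the recursion $Y_{j+n}=\kappa_j(Y_j,\dots,Y_{j+n-1})$ defines nonzero elements of $\mathbb K(Y_0,\dots,Y_{n-1})$. \quad $\Box$
\end{lem}

\emph{Proof.} Let $q$ be the least index such that $Y_q$ occurs in $\kappa_0(Y_0,\dots,Y_{n-1})$. Suppose that $Y_{j+q},\dots,Y_{j+n-1}$ are algebraically independent over $\mathbb K$, as they are for $j=0$. Then $Y_{j+n}$ is a nonconstant Laurent polynomial in $Y_{j+q}$ over the field $\mathbb K(Y_{j+q+1},\dots,Y_{j+n-1})$. It is therefore transcendental over that field. In particular it is nonzero, and the induction continues. \quad $\blacksquare$

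\begin{proposition}\label{prop:escape}
Let $k\in\R[x]$ satisfy $\nu_\lambda(k)=1$ for some $\lambda\ge\lambda_0$. Then there is a compact set $\mathcal X\subset\R^n$ such that
\begin{equation}\label{eq:escape}
\max_{x\in\mathcal X}|k(F^j(x))|\ge2^{\lambda^j}
\end{equation}
for all $j\ge0$, where $F(x)=f(x,k(x))$. \quad $\Box$
\end{proposition}

\emph{Proof.} Since $P\circ F=\sum_lP_lk^l$, \eqref{eq:scale} gives
\begin{equation}\label{eq:sub}
\nu(P\circ F)\le\lambda\nu(P)\qquad\text{for all }P\in\R[x].
\end{equation}
For $P\ne0$, let $[P]_j$ be the part of $P\circ F^j\circ\Phi_n$ of weight $\lambda^j\nu(P)$. It may be zero, and by \eqref{eq:sub} no larger weight occurs. We have $[P]_0=[P]$. From $P\circ F^{j+1}=\sum_l(P_l\circ F^j)(k\circ F^j)^l$ we obtain
\begin{equation}\label{eq:top}
[P]_{j+1}=\sum_{l\in I(P)}[P_l]_j\,[k]_j^{\,l}.
\end{equation}
We verify the hypotheses of Lemma \ref{lem:escape} for $G_j:=k\circ F^j\circ\Phi_n$ and $\varphi_j:=[k]_j$.

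\emph{Step 1: $\varphi_j\ne0$.} For $g=\sum_ig_is^i\in\mathbb Z[s]$, write $Y^g:=\prod_iY_i^{g_i}$. Substitute $u_i=Y^{h_i}$ for $0\le i\le n$. As $h_i$ is monic of degree $n-i$, this is an invertible monomial change of variables between $(u_0,\dots,u_n)$ and $(Y_0,\dots,Y_n)$, and also between $(u_1,\dots,u_n)$ and $(Y_0,\dots,Y_{n-1})$.

In the new variables $[P]=\sum_gc_g(z)Y^g$, with $c_g\neq0$ and $\deg g<n$. Define
\[
\langle P\rangle_j:=\sum_g(L^jc_g)(z)\,Y^{s^jg}.
\]
A term $c_\alpha u^\alpha$ of $[P]$ corresponds to $g=\sum_i\alpha_ih_i$. By \eqref{eq:horner} and $a\cdot(\alpha,\delta(c_\alpha))=0$, we have $\sum_i\alpha_ih_{i-1}+\delta(c_\alpha)=sg$. Hence \eqref{eq:lead} is the case $j=0$ of
\begin{equation}\label{eq:formal}
\langle P\rangle_{j+1}=\sum_{l\in I(P)}\langle P_l\rangle_j\,\big(Y^{s^j\chi}\big)^l .
\end{equation}
For $j=0$, different $l$ give different powers of $Y_n$, so each coefficient on the left equals a single coefficient on the right. Applying $L^j$ to each coefficient and raising all indices of $Y$ by $j$ proves \eqref{eq:formal} for every $j$. Additivity of $L$ is not needed.

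So far the $Y_i$ have been indeterminates. Now define $Y_n,Y_{n+1},\dots$ in $\R(z,Y_0,\dots,Y_{n-1})$ by
\begin{equation}\label{eq:loop}
Y^{s^j\chi}=\langle k\rangle_j,\qquad j\ge0 .
\end{equation}
If $[k]=\sum_gc_gY^g$, this is the recursion
\[
Y_{j+n}=\sum_g(L^jc_g)\,Y^{s^j(g+s^n-\chi)} .
\]
Each polynomial $g+s^n-\chi$ has degree less than $n$. It is nonzero, because $\nu(k)=1$ means $g(\lambda)=\chi(\lambda)$. Also $L^jc_g\ne0$. By Lemma \ref{lem:oldest} with $\mathbb K=\R(z)$, all $Y_i$ are well defined and nonzero.

Equations \eqref{eq:top}, \eqref{eq:formal} and \eqref{eq:loop} now give $[P]_j=\langle P\rangle_j$ for all $P\neq0$, by induction on $j$. Thus $\varphi_j=Y^{s^j\chi}\ne0$. It follows that $\deg_wG_j=\lambda^j$ and $\ini_wG_j=\varphi_j$.

\emph{Step 2: condition (i).} The degree of $\varphi_j$ in $u$ is at most $\lambda^j/w_n$. Let $e_j$ be its degree in $z$. For $P=k\circ F^j$ we have $[P]=\varphi_j$ and $\varphi_{j+1}=[P]_1=\sum_{l\in I(P)}[P_l][k]^l$. Here $l\le\lambda^{j+1}$ by \eqref{eq:scale}. By \eqref{eq:lead} and $\deg Lc\le d\deg c$, each $[P_l]$ has degree at most $de_j$ in $z$. Thus $e_{j+1}\le de_j+\lambda^{j+1}e_0$, and $e_j=O(\lambda^j)$ because $\lambda>d$.

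\emph{Step 3: condition (ii).} Let $E(\varphi_0,\dots,\varphi_l)=0$, and give the $j$-th variable of $E$ the weight $\lambda^j$. Each homogeneous part of $E$ is again a relation, so we may assume that $E$ is homogeneous of weight $\rho$. Put $P:=E(k,k\circ F,\dots,k\circ F^l)$. Then $\nu(P)\le\rho$, and the part of $P\circ\Phi_n$ of weight $\rho$ is $E(\varphi_0,\dots,\varphi_l)=0$. Hence $\nu(P)<\rho$, and $\nu(P\circ F)<\lambda\rho$ by \eqref{eq:sub}. The part of $P\circ F\circ\Phi_n$ of weight $\lambda\rho$ is $E(\varphi_1,\dots,\varphi_{l+1})$, which must therefore vanish.

Lemma \ref{lem:escape} gives \eqref{eq:escape} with $\mathcal X=\Phi_n(\mathcal B)$. \quad $\blacksquare$

To pass from $\nu_\lambda$ to the ordinary degree we use Perron's theorem \cite{Ploski}: if $H_1,\dots,H_{n+1}$ are polynomials in $n$ variables of degrees $d_1,\dots,d_{n+1}\ge1$, then $E(H_1,\dots,H_{n+1})=0$ for some nonzero polynomial $E$ whose monomials $X^\beta$ all satisfy $\sum_id_i\beta_i\le d_1\cdots d_{n+1}$.

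\begin{theorem}\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumption \ref{ass}. Then every global stabilizer satisfies
\begin{equation}\label{eq:bound}
\deg k<(4n)^n\,d^{2n^2}.
\end{equation}
Moreover, for every polynomial feedback that violates \eqref{eq:bound}, the growth \eqref{eq:escape} occurs for some $\lambda\ge3nd^{n+1}$ and some compact set $\mathcal X$. \quad $\Box$
\end{theorem}

\emph{Proof.} We first show that a nonconstant $k$ with $\nu_{\lambda_0}(k)<1$ satisfies \eqref{eq:bound}. Let $H:=\Phi_n(0,\cdot)$. Its components are algebraically independent and have degrees $d_1,\dots,d_n\le d^n$. The smallest weight is $w_n=1/\chi(\lambda_0)$, so
\[
d_{n+1}:=\deg(k\circ H)<\chi(\lambda_0)\le(\lambda_0+d)^n\le(4nd^{n+1})^n .
\]
Let $E$ be the relation that Perron's theorem gives for $H_1,\dots,H_n,k\circ H$. By algebraic independence $E(X,k(X))=0$ identically in $X=(X_1,\dots,X_n)$. Hence $X_{n+1}-k(X)$ divides $E$. Comparing weighted degrees yields $(\min_{i\le n}d_i)\deg k\le d_1\cdots d_{n+1}$. Thus $\deg k\le d^{n(n-1)}d_{n+1}$, which gives \eqref{eq:bound}.

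If $k$ violates \eqref{eq:bound}, we therefore have $\nu_{\lambda_0}(k)\ge1$. The function $\lambda\mapsto\nu_\lambda(k)$ is continuous and tends to zero, so it equals one at some $\lambda\ge\lambda_0$. Proposition \ref{prop:escape} gives \eqref{eq:escape}. The trajectories from $\mathcal X$ are then not uniformly bounded, and $k$ is not a global stabilizer. \quad $\blacksquare$

The theorem concerns the feedback itself, so it applies however the feedback is computed. With a polynomial dictionary, neither more data nor a different cost or Lyapunov function can circumvent it. It also covers polynomial controllers $u^+=k(x,u)$, as used in \cite[Section V-B]{DRT}, with $n+1$ in place of $n$. Indeed, the additional state preserves controllability of the linearization.

\section{Lower bounds}\label{sec:lower}

\subsection{The exponent is quadratic in the dimension}

Predicting the state $n$ steps ahead requires degree at most $d^n$, which might suggest that $D(n,d)$ is $d^{O(n)}$. Reconstructing a \emph{past} input from the state can require much more.

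\begin{theorem}\label{thm:sharp}
For $n\ge4$ and $d\ge2$, there is a plant of the form $x^+=AZ(x)+Bu$ that satisfies Assumption \ref{ass} and has a global stabilizer of degree at least $d^{\lfloor(n-2)^2/4\rfloor}$. Consequently
\[
d^{\lfloor(n-2)^2/4\rfloor}\le D(n,d)<(4n)^nd^{2n^2},
\]
and $\log D(n,d)=\Theta(n^2\log d)$ in this range. \quad $\Box$
\end{theorem}

\emph{Proof.} Let $m=\lceil n/2\rceil$, $l=\lfloor n/2\rfloor$ and $x=(c,b)\in\R^m\times\R^l$. Consider
\begin{align*}
c_1^+&=\tfrac12c_1+u,\\
c_i^+&=\tfrac12c_i+c_{i-1}+c_{i-1}^d, &&2\le i\le m,\\
b_1^+&=u,\qquad b_2^+=b_1+c_m,\\
b_i^+&=b_{i-1}, &&3\le i\le l .
\end{align*}
The linearization has the eigenvalues $\frac12$ and $0$. Up to scaling, its only left eigenvectors are the coordinates $c_1$ and $b_1$. The input enters both, so the linearization is controllable by the Hautus test.

Define polynomials in $x$ by $p_1=b_1$, $\gamma^{(0)}=c$ and, for $1\le j<l$ and $2\le i\le m$,
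\begin{align*}
\gamma^{(j)}_1&=2\big(\gamma^{(j-1)}_1-p_j\big),\\
\gamma^{(j)}_i&=2\big(\gamma^{(j-1)}_i-\gamma^{(j)}_{i-1}-(\gamma^{(j)}_{i-1})^d\big),\\
p_{j+1}&=b_{j+1}-\gamma^{(j)}_m .
\end{align*}
The first two lines invert one step of the $c$-dynamics. Along any trajectory and for $t\ge l$, we have $b_1(t)=u(t-1)$ and $b_{j+1}(t)=u(t-j-1)+c_m(t-j)$ for $1\le j<l$. Induction on $j$ gives
\[
p_j(x(t))=u(t-j),\qquad\gamma^{(j)}(x(t))=c(t-j).
\]

Take $k=p_l/2$, which vanishes at the origin. In closed loop $u(t)=u(t-l)/2$ for $t\ge l$. Hence $u(t)\to0$, and $\sup_t|u(t)|\to0$ as $x(0)\to0$. The plant is a cascade of stable scalar linear systems, each driven by a polynomial of the input and the preceding states that vanishes at zero. Both properties therefore pass to each state in turn, and $k$ is a global stabilizer.

Finally, count degrees in the variable $b_1$, with $\rho:=d^{m-1}$. By induction, $p_j$ has degree $\rho^{j-1}$ and $\gamma^{(j)}_i$ has degree $d^{i-1}\rho^{j-1}$ for $j\ge1$, since in each of the three formulas the last summand has strictly the largest degree. Thus $\deg k\ge d^{(m-1)(l-1)}=d^{\lfloor(n-2)^2/4\rfloor}$. \quad $\blacksquare$

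\subsection{Large dictionaries can be unavoidable}

The plant of Theorem \ref{thm:sharp} is also stabilized by $u=0$. To force \emph{all} stabilizers to be large, we use the following consequence of Lemmas \ref{lem:escape} and \ref{lem:oldest}. It is a deterministic form of the explosiveness of polynomial autoregressions, a familiar phenomenon in time-series analysis \cite{ChanTong}.

\begin{lem}\label{lem:linear}
Let $p$ be a real polynomial with $p(0)=0$. If the origin is globally asymptotically stable for $y_{j+n}=p(y_j,\dots,y_{j+n-1})$, then $p$ is linear. \quad $\Box$
\end{lem}

\emph{Proof.} Suppose $\deg p\ge2$, and give $y_i$ the weight $\lambda^{i-n}$ for $0\le i<n$. The weighted degree of $p$ is at least two at $\lambda=1$ and tends to zero as $\lambda\to\infty$. Fix $\lambda>1$ at which it equals one, and let $\hat p$ be the leading form.

By Lemma \ref{lem:oldest}, the recursion $Y_{j+n}=\hat p(Y_j,\dots,Y_{j+n-1})$, started at $y_0,\dots,y_{n-1}$, produces nonzero polynomials. By induction, $y_{j+n}$ has weighted degree $\lambda^j$ in the initial data and leading form $\varphi_j=Y_{j+n}$. Condition (i) of Lemma \ref{lem:escape} holds because all weights are positive. Condition (ii) holds because $\varphi_{j+1}=\varphi_j(y_1,\dots,y_{n-1},\hat p)$. That lemma contradicts uniform boundedness. \quad $\blacksquare$

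For $n\ge2$, consider a scalar plant with input delay,
\begin{equation}\label{eq:delay}
x_1^+=x_2+x_1^d,\quad x_i^+=x_{i+1}\ \ (1<i<n),\quad x_n^+=u .
\end{equation}
It satisfies Assumption \ref{ass} and is described by the $n+1$ functions $x_1,\dots,x_n,x_1^d$. As in predictor feedback \cite{KK}, set $y_0=x_1$ and $y_i=x_{i+1}+y_{i-1}^d$ for $1\le i<n$. Let
\[
S_\star:=d^{n(n-1)/2}/(n-1)^{n-1}.
\]

\begin{theorem}\label{thm:delay}
Let $n,d\ge2$. The global stabilizers of \eqref{eq:delay} are exactly
\begin{equation}\label{eq:all}
k=-y_{n-1}^d+\sum_{i=0}^{n-1}c_iy_i,\qquad s^n-\sum_{i=0}^{n-1}c_is^i\ \text{ Schur}.
\end{equation}
Each has degree $d^n$ and at least $S_\star$ monomials. With a monomial dictionary, the SDPs of \cite[Theorems 1, 3 and 4]{DRT} therefore return a global stabilizer only if $T\ge S_\star$. \quad $\Box$
\end{theorem}

\emph{Proof.} The map $x\mapsto y$ fixes the origin and has a polynomial inverse. In these coordinates $y_i^+=y_{i+1}$ for $i<n-1$, and $y_{n-1}^+=u+y_{n-1}^d$. Lemma \ref{lem:linear} gives \eqref{eq:all}. As $\deg y_i=d^i$, we get $\deg k=d^n$.

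Give $x_i$ the weight $d^{i-1}$, so that $y_i$ is homogeneous of weight $d^i$. The part of $k$ of weight $d^n$ is then $-y_{n-1}^d$. For every integer $e\ge0$,
\[
y_i^e=\sum_{q=0}^e\binom eqx_{i+1}^q\,y_{i-1}^{d(e-q)} .
\]
By induction on $i$, the polynomial $y_i^e$ contains every monomial of weight $ed^i$ in $x_1,\dots,x_{i+1}$, with a positive coefficient. Thus $k$ contains every monomial $x^\alpha$ of weight $d^n$.

To count them, choose integers $0\le\alpha_i\le d^{n-i+1}/(n-1)$ for $2\le i\le n$, and let $\alpha_1$ supply the remaining weight. There are at least $S_\star$ choices. The last claim follows from \eqref{eq:TS}. \quad $\blacksquare$

One could insert $y_{n-1}^d$ as a single dictionary entry, but this requires knowing the coefficients of the plant. Consider the plants obtained from \eqref{eq:delay} by the substitution $x_i\mapsto\theta_ix_i$, with $\theta$ in a nonempty open subset of $(0,\infty)^n$. Suppose that the span of a polynomial dictionary contains a global stabilizer for each of them. Its projection onto weight $d^n$ then contains $y_{n-1}^d(\theta_1x_1,\dots,\theta_nx_n)$ for all these $\theta$. Distinct monomials in $\theta$ are linearly independent, so the projection contains every monomial of weight $d^n$. Again $T\ge S\ge S_\star$.

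\textbf{Example 1.} The system discussed in \cite[Example 4 and Section VII-A]{DRT} is
\[
x_1^+=x_2+x_1^3+u,\qquad x_2^+=0.5x_1+0.2x_2^2 .
\]
With $y_0=x_2$ and $y_1=0.5x_1+0.2x_2^2$, we have $y_0^+=y_1$ and $y_1^+=0.5(x_2+x_1^3+u)+0.2y_1^2$. By Lemma \ref{lem:linear}, the global stabilizers are exactly
\[
k=-x_2-x_1^3-0.4y_1^2+2c_0y_0+2c_1y_1
\]
with $s^2-c_1s-c_0$ Schur. The controller exhibited in \cite{DRT} is the case $c_0=c_1=0$. All of them contain $-0.016x_2^4$. Hence no change of cost or Lyapunov function makes the cubic dictionary succeed globally, and monomials of degree five or more add no global stabilizer. \quad $\blacksquare$

\section{Discussion}\label{sec:disc}

\subsection{Two inputs}

Theorem \ref{thm:main} fails for the two-input plant $x^+=u\in\R^2$, which is stabilized in two steps by $k=(x_2^M,0)$ for every integer $M\ge1$. When two inputs enter nonlinearly, even the smallest degree is unbounded. The next example adapts a device of Denef \cite{Denef}.

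\textbf{Example 2.} For an integer $M\ge1$, consider the scalar plant
\[
x^+=(1+x^2)\big[(1+u_1)^2-M^2x(x+2)(1+u_2)^2-1\big].
\]
It has degree six and a controllable linearization. By Lemma \ref{lem:linear}, a polynomial pair $(k_1,k_2)$ that vanishes at zero is a global stabilizer exactly when it makes the bracket identically zero. With $t=1+x$, $p=1+k_1$ and $q=M(1+k_2)$, this is the Pell equation $p^2-(t^2-1)q^2=1$.

The solutions in $\R[t]$ are $(\pm\mathsf T_j,\pm\mathsf U_{j-1})$, $j\ge0$, where $\mathsf T_j$ and $\mathsf U_j$ are the Chebyshev polynomials and $\mathsf U_{-1}=0$ \cite{Denef}. At $t=1$ we need $p=1$ and $q=M$, while $\mathsf T_j(1)=1$ and $\mathsf U_{j-1}(1)=j$. There is thus exactly one global stabilizer, and its degree is $M$. \quad $\blacksquare$

\subsection{The remaining assumptions}

Controllability cannot be weakened to stabilizability in Theorem \ref{thm:main}: the plant $x_1^+=u$, $x_2^+=x_2/2$ has the global stabilizers $k=x_2^M$. There is no continuous-time analogue either, since $k=-x^{2M+1}$ stabilizes $\dot x=u$.

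Non-polynomial dictionaries can succeed where all polynomial ones fail. For $x^+=x^2+u+u^3$, every polynomial feedback leaves a closed loop of degree at least two, so Lemma \ref{lem:linear} excludes global stability. The analytic feedback defined by $u+u^3=-x^2$ reaches the origin in one step.

\section{Conclusions}

For single-input discrete-time polynomial plants with controllable linearization, the set of polynomial global stabilizers stops growing at a finite degree, which is $d^{\Theta(n^2)}$ in the worst case. Below that degree, enlarging the dictionary can be necessary, and it can cost the cancellation design a superexponential number of samples. It remains open whether every such plant that has a polynomial global stabilizer also has one of degree $d^{O(n)}$.

\appendices

\section{Proof of Lemma \ref{lem:steep}}\label{app:steep}

We use the Jacobian criterion: real polynomials are algebraically independent exactly when the wedge product of their differentials is nonzero. We also use the following fact, here and in Appendix \ref{app:escape}.
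\begin{itemize}
\item[(A)] Let $\mathcal A$ be an $\R$-algebra without zero divisors, with a transcendence basis contained in $\mathcal A$. A homomorphism on $\mathcal A$ that keeps this basis algebraically independent is injective.
\end{itemize}
Indeed, a nonzero element of $\mathcal A$ divides the constant coefficient of its algebraic equation of least degree, and this coefficient is a nonzero polynomial in the basis.

\emph{Step 1: there are $\xi_1,\dots,\xi_n\in\R[x]$ such that the lex-leading terms $\mu_i$ of $\xi_i\circ\Phi_N$ are algebraically independent.} Let $\mathcal A$ be the algebra generated by the lex-leading terms of all $\xi\circ\Phi_N$, $\xi\ne0$. Choose a transcendence basis among these terms, and let $r$ be its size. There is an affine subspace of dimension $r$ on which the basis remains independent, by the Jacobian criterion. By (A), restriction to this subspace is injective on $\mathcal A$.

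The space $\{\xi\circ\Phi_N:\deg\xi\le e\}$ has dimension $\binom{e+n}n$. By Gaussian elimination, its lex-leading terms span a space of the same dimension. They have degree at most $ed^N$. Hence $\binom{e+n}n\le\binom{ed^N+r}r$ for every $e$, which forces $r\ge n$.

\emph{Step 2: a differential equation for the leading terms.} Grade polynomial differential forms in $(z,u)$ by exponents, counting $\dd u_i$ like $u_i$ and giving $z$ and $\dd z$ the exponent zero. Exponents add under wedge products and are preserved by $\dd$. Let
\[
\Omega:=\Phi_N^*(\dd x_1\wedge\dots\wedge\dd x_n)\ne0 ,
\]
and let $\omega$ be its component of lexicographically largest exponent.

The entries of each exponent of $\Omega$ sum to at most $nd^N\le\Delta$. Suppose that two such exponents first differ at index $i$, with $\beta_i>\beta'_i$. Then $w\cdot(\beta-\beta')\ge w_i-\Delta w_{i+1}>0$, where $w_{N+1}:=0$. Thus $\omega$ is also the part of $\Omega$ of largest weight.

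We have $\dd(P\circ\Phi_N)\wedge\Omega=0$, as this is the pullback of an $(n+1)$-form on $\R^n$. Its part of weight $\deg_w(P\circ\Phi_N)+\deg_w\Omega$ gives $\dd\,\ini_w(P\circ\Phi_N)\wedge\omega=0$. Since $\omega$ has a single exponent, separating exponents yields
\begin{equation}\label{eq:wedge}
\dd\mu\wedge\omega=0
\end{equation}
for each term $\mu=c(z)u^\alpha$ of $\ini_w(P\circ\Phi_N)$.

\emph{Step 3: conclusion.} The form $\dd\mu_1\wedge\dots\wedge\dd\mu_n$ is nonzero. It is therefore the lex-leading component of
\[
\Phi_N^*(\dd\xi_1\wedge\dots\wedge\dd\xi_n)=\Big(\det\frac{\partial\xi}{\partial x}\circ\Phi_N\Big)\,\Omega ,
\]
and hence a polynomial multiple of $\omega$. By \eqref{eq:wedge}, the polynomials $\mu,\mu_1,\dots,\mu_n$ are algebraically dependent.

Each of them has a single exponent, so a relation among them splits by exponents. We obtain a nontrivial relation
\[
\textstyle\sum_jg_j(\mu_1,\dots,\mu_n)\,\mu^j=0
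\]
in which, for each $j$, all monomials of $g_j$ have the same exponent when evaluated at the $\mu_i$. If $g_j\ne0$, then $g_j(\mu_1,\dots,\mu_n)$ is nonzero by independence. It is then the lex-leading term of $g_j(\xi_1,\dots,\xi_n)\circ\Phi_N$, so its value under $v$ lies in $\Gamma$. By (V1) and (V2), $(j-j')v(\mu)\in\Gamma$ for some $j\ne j'$. Thus $(\alpha,v(c))=v(\mu)\in\Gamma_{\mathbb Q}$. \quad $\blacksquare$

\section{Proof of Lemma \ref{lem:escape}}\label{app:escape}

Let $p$ be the number of variables, and let $\|\varphi\|$ be the sum of the absolute values of the coefficients of $\varphi$. For each compact set $\mathcal K$ with nonempty interior in $\R^p$ or in $\mathbb C^p$, there is a constant $C$ such that all nonzero polynomials satisfy
\begin{equation}\label{eq:norms}
C^{-1-\deg\varphi}\|\varphi\|\le\max_{\mathcal K}|\varphi|\le C^{1+\deg\varphi}\|\varphi\| .
\end{equation}
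The right inequality is immediate. The left one follows by Lagrange interpolation on a uniform grid in a translate of a real cube contained in $\mathcal K$. Here one uses that the Lagrange polynomials for the nodes $0,1/q,\dots,1$ have norm at most $(2q)^q/(i!\,(q-i)!)\le12^q$. Below, $C_1,\dots,C_4$ denote constants independent of $j$.

\emph{Step 1: the shift is eventually injective.} By (ii), the rule $\tau\varphi_j=\varphi_{j+1}$ defines an algebra homomorphism. It maps $\mathcal A_j:=\R[\varphi_j,\varphi_{j+1},\dots]$ onto $\mathcal A_{j+1}\subseteq\mathcal A_j$. The transcendence degrees of these algebras are finite and nonincreasing, so those of $\mathcal A_J$ and $\mathcal A_{J+1}$ agree for some $J$. A transcendence basis of $\mathcal A_{J+1}$ then lifts to one of $\mathcal A_J$. By (A), $\tau$ is injective on $\mathcal A_J$.

\emph{Step 2: the shift is a local change of variables.} The fraction field of $\mathcal A_J$ lies between $\R$ and $\R(z,u)$, and is therefore finitely generated. Choose $l$ so that it is generated by the components of $\pi:=(\varphi_J,\dots,\varphi_{J+l})$, and set $\pi':=\tau\pi$. By Step 1, $\pi$ and $\pi'$ satisfy the same real, hence the same complex, polynomial relations. They are thus dominant maps from $\mathbb C^p$ to one irreducible variety $V$.

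A generic point of $V$ is smooth and has, under each of the two maps, a preimage at which that map is a submersion onto $V$. The local normal form of submersions gives a biholomorphism $\Theta$ between nonempty open subsets of $\mathbb C^p$ such that $\pi'=\pi\circ\Theta$.

For $j\ge J$, write $\varphi_jE_1(\pi)=E_2(\pi)$ with polynomials $E_1,E_2$ and $E_1(\pi)\ne0$. Apply $\tau$ to this identity, and separately compose it with $\Theta$. Since $E_1(\pi')\ne0$, comparing the results gives
\[
\varphi_{j+1}=\varphi_j\circ\Theta\qquad\text{for all }j\ge J .
\]

\emph{Step 3: a lower bound on the leading forms.} Fix a closed ball $\mathcal K$ in the domain of $\Theta$. Then $\max_{\mathcal K}|\varphi_{j+1}|=\max_{\Theta(\mathcal K)}|\varphi_j|$, and both sets have nonempty interior. By \eqref{eq:norms} and (i), $\|\varphi_{j+1}\|\ge C_1^{-\lambda^j}\|\varphi_j\|$ for $j\ge J$. Since $\sum_{i<j}\lambda^i\le\lambda^j/(\lambda-1)$ and no $\varphi_j$ is zero, we obtain $\|\varphi_j\|\ge C_2^{-\lambda^j}$ for all $j$. By \eqref{eq:norms} again, some point $(z^{(j)},u^{(j)})\in[-1,1]^p$ satisfies $|\varphi_j(z^{(j)},u^{(j)})|\ge C_3^{-\lambda^j}$.

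\emph{Step 4: scaling.} For $R>0$, let
\[
g_j(u):=G_j\big(z^{(j)},R^{w_1}u_1,R^{w_2}u_2,\dots\big).
\]
This polynomial has degree at most $\lambda^j/\min_iw_i$. Its part of weight $\lambda^j$ is $R^{\lambda^j}\varphi_j(z^{(j)},u)$, so $\|g_j\|\ge(R/C_3)^{\lambda^j}$. By \eqref{eq:norms}, the maximum of $|g_j|$ over $|u_i|\le1$ is at least $(R/C_4)^{\lambda^j}$, with $C_4$ independent of $R$. Take $R=2C_4$, and let $\mathcal B$ be the real box $|z_i|\le1$, $|u_i|\le R^{w_i}$. \quad $\blacksquare$

\end{document}
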